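\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
  \Large
  {\bf The Worst-Case Error of Replacing the UMVUE
  by the MLE in Direct Sampling}
  \normalsize
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small

{\bf Abstract.}
Mano's approximate direct sampler for a log-affine model uses the
MLE of the expected counts where the exact sampler uses the UMVUE.
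We determine the worst-case order of the error in one step. Let the
configuration matrix have corank $r$ and largest circuit degree
$D\ge2$. At total count $n$, the two transition distributions are
within total variation distance $23rD/n$, for all weights and all
sufficient statistics. For every such matrix the worst case is at
least $D/(12n)$ when $n\ge D$. For every $r$ and $D$, some matrix
has worst case at least $rD/(12n)$ when $n\ge rD$. For the log-linear
no-three-way interaction model of $k\times k\times k$ tables with $k$
large, we construct boundary margins with total count
$2^{\Theta(k^2)}$ for which $k$ approximate steps put the output at
total variation distance $1-o(1)$ from the target, even if all later
steps are exact.

\normalsize

\section{Introduction}\label{sect:intr}

Let $A\in\Z^{d\times m}$ have columns $a_1,\ldots,a_m$ and a row
span containing $(1,\ldots,1)$, and let $x\in\R^m_{>0}$ be a vector
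of weights. The log-affine model with configuration matrix $A$ is the
closure of the family $p_j\propto x_jt^{a_j}$, $t\in\R^d_{>0}$, on
$[m]:=\{1,\ldots,m\}$. It is log-linear if $x=1$. Write
$\N=\{0,1,\ldots\}$ and $\N A=\{Au:u\in\N^m\}$. Given the sufficient
statistics $b\in\N A$, the vector of counts $U$ has the law
\begin{equation}\label{cond}
  q(u)=\frac{1}{Z_A(b;x)}\frac{x^u}{u!},\qquad
  u\in\mathcal{F}_A(b):=\{u\in\N^m:Au=b\},
\end{equation}
where $x^u=\prod_jx_j^{u_j}$ and $u!=\prod_ju_j!$. All points of the
fiber $\mathcal{F}_A(b)$ have the same total count $n=\sum_ju_j$.
The mean $\tilde\mu=\tilde\mu(b;x)$ of \eqref{cond} is the uniformly
minimum variance unbiased estimator (UMVUE) of the expected counts.
Their maximum likelihood estimator (MLE) is denoted by
$\hat\mu=\hat\mu(b;x)$.

The {\it direct sampling algorithm} \cite{Man17,MT21} picks a cell
$j$ with probability $\tilde\mu_j/n$, replaces $b$ by $b-a_j$, and
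repeats. The $n$ picks form a table with law \eqref{cond}. Since the
UMVUE is expensive to compute, Mano \cite{Man25} proposed the
{\it approximate algorithm}, which picks $j$ with probability
$\hat\mu_j/n$. He showed that among graphical models the two
algorithms agree exactly for the decomposable ones. For other models
the substitution is justified by the asymptotic agreement of the two
estimators, and he suggested returning to the UMVUE once the remaining
count is small. We ask how large the count must be for the
substitution to be accurate. The sufficient statistics change along
a run and may lie on or near the boundary, so we seek an answer that
is uniform in them.

\begin{definition}\label{defi:error}
  The {\it worst-case error} of one step at total count $n\ge1$ is
  \[
    \varepsilon_n(A):=\sup\frac1{2n}\sum_{j\in[m]}
    |\tilde\mu_j(b;x)-\hat\mu_j(b;x)|,
  \]
  where the supremum is over $x\in\R^m_{>0}$ and $b\in\N A$ of total
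  count $n$. The quantity under the supremum is the total variation
  distance between the two transition distributions.
\end{definition}

The answer involves two classical invariants of $A$.

\begin{definition}\label{defi:circuit}
  The {\it corank} of $A$ is $r:=\dim\Ker A$, which we assume to be
  positive. A {\it circuit} is a nonzero $z\in\Ker A\cap\Z^m$ with
  inclusion-minimal support and coprime entries. Its {\it degree} is
  $\deg z:=\sum_jz_j^+=\frac12\sum_j|z_j|$, where
  $z_j^+=\max\{z_j,0\}$. We write $\C$ for the set of circuits and
  $D$ for their largest degree.
\end{definition}

If $D=1$, the distinct columns of $A$ are linearly independent and
the two estimators coincide.

\begin{example}[Poisson regression on three points]\label{exam:3}
  For $D\ge2$, the matrix
  \[
    A_D=\begin{pmatrix}1&1&1\\0&1&D\end{pmatrix}
  \]
  has corank one and circuits $\pm(D-1,-D,1)$, of degree $D$. Take
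  $D=2$, $x=1$ and $b=(1,1)^\top$. Then $\tilde\mu=(0,1,0)$ and
  $\hat\mu=(1/3,1/3,1/3)$. With probability $2/3$ the approximate
  algorithm moves outside $\N A$ and cannot complete a table. Thus
  Propositions~2.5 and 2.15 of \cite{Man25}, which exclude such moves,
  need a further hypothesis on $A$. We do not use them.
\end{example}

Takayama, Kuriki and Takemura \cite{TKT18} proved the asymptotic
equivalence of $\tilde\mu$ and $\hat\mu$ when $x$ is fixed and $b$
grows along a ray. For two-way tables, Duan, Lyu and Powell
\cite{DLP26} compare \eqref{cond} with independent Poisson counts
having the fitted means, at the cost of a factor polynomial in $n$.
The prototype of a bound free of $n$ and $x$ is Darroch's theorem
\cite{Dar64} that the mean and the mode of a Bernoulli sum differ by
at most one. We know of no earlier bound on $\tilde\mu-\hat\mu$ for a
general matrix that is uniform in $b$ and $x$.

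The closest results come from optimization. Put $x_j=e^{-c_j/T}$ and
let $T\downarrow0$. Then $\tilde\mu$ and $\hat\mu$ tend to the integer
and the real minimizer of $c\cdot y$ subject to $Ay=b$, $y\ge0$,
provided these are unique. The distance between these minimizers is
the subject of the proximity theorem of Cook, Gerards, Schrijver and
Tardos \cite{CGST86}. Their argument writes the difference as a
combination of circuits with total weight at most $r$. Hochbaum and
Shanthikumar \cite{HS90} extended it to separable convex objectives;
see \cite{EW20,KX26} for later proximity bounds. Such arguments locate
a {\it mode} of \eqref{cond}. The sampler needs the {\it mean}, and the
fluctuations of $U$ about its mode are unbounded as $n$ grows.

In this paper, we prove that the proximity bound holds for the mean
up to an absolute constant: for all $A$, $b$ and $x$, the vector
$\tilde\mu-\hat\mu$ is a combination of circuits with total weight at
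most $23r$. Together with a lower bound valid for every matrix, this
gives
\begin{equation}\label{main}
  \frac{D}{12n}\le\varepsilon_n(A)\le\frac{23rD}{n},
  \qquad n\ge D\ge2.
\end{equation}
For each $r\ge1$ and $D\ge2$, some matrix attains the right-hand side
up to an absolute constant for all $n\ge rD$. So, although the
approximate algorithm runs without any knowledge of the moves of the
model, the size of those moves governs the worst-case accuracy of its
steps.

We then show that large errors also occur without extreme weights, and
that they reach the output. For the log-linear no-three-way interaction
model of $k\times k\times k$ tables, the total count beyond which the
error of one step is below $1/3$ for all margins is $2^{\Theta(k^2)}$.
For certain boundary margins with a total count of this order, the
first $k$ approximate steps lead to the wrong table with probability
tending to one.

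Section~\ref{sect:error} proves \eqref{main} and its sharpness.
Section~\ref{sect:tables} treats the families of contingency tables
used in the experiments of \cite{Man25}. Section~\ref{sect:disc}
discusses the scope of the results. The combinatorial construction for
three-way tables is in the Appendix.

\section{Error of the transition probabilities}\label{sect:error}

\subsection{The MLE and circuits}

We use the standard variational description of the MLE
\cite[Section~3]{CS04}. It is the unique minimizer of
\[
  H(y):=\sum_{j\in[m]}y_j\log(y_j/x_j)\quad\text{on}\quad
  \mathcal{P}_A(b):=\{y\in\R^m_{\ge0}:Ay=b\},
\]
where $0\log0=0$. Since $y\log y$ has slope $-\infty$ at zero, the
support of $\hat\mu$ contains that of every point of
$\mathcal{P}_A(b)$. Vectors in $\Ker A$ have coordinate sum zero, so
stationarity reads
\begin{equation}\label{stat}
  \hat\mu^h=x^h\quad
  \text{for all $h\in\Ker A$ supported in the support of $\hat\mu$.}
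\end{equation}

The extreme rays of the intersection of $\Ker A$ with an orthant are
spanned by circuits. By Carath\'eodory's theorem, every $w\in\Ker A$
therefore has a {\it conformal decomposition}
\begin{equation}\label{conf}
  w=\sum_{i=1}^s\lambda_iz^i,\qquad
  |w_j|=\sum_{i=1}^s\lambda_i|z^i_j|,\quad j\in[m],
\end{equation}
with $s\le r$, $\lambda_i>0$ and $z^i\in\C$ (see also
\cite[Chapter~4]{Stu96}). In particular, each nonzero $z^i_j$ has the
sign of $w_j$. Since $\C=-\C$, the formula
\[
  \|w\|_\C:=\min\Big\{\sum_{z\in\C}\lambda_z:
  w=\sum_{z\in\C}\lambda_zz,\ \lambda_z\ge0\Big\}
\]
defines a norm on $\Ker A$.

The following lemma lets us introduce structural zeros.

\begin{lemma}\label{lemm:restrict}
  Let $A_\Omega$ consist of the columns of $A$ indexed by a nonempty
  set $\Omega\subset[m]$. Then
  $\varepsilon_n(A)\ge\varepsilon_n(A_\Omega)$.
\end{lemma}

\begin{proof}
  Fix $b\in\N A_\Omega$ and weights on $\Omega$. Give all other cells
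  weight $\delta$ and let $\delta\downarrow0$. By \eqref{cond}, the
  UMVUE converges to that of $A_\Omega$. Moreover,
  $H(y)=H_0(y)+\log(1/\delta)\sum_{j\notin\Omega}y_j$, where $H_0$ is
  continuous on the compact set $\mathcal{P}_A(b)$ and does not depend
  on $\delta$. Any limit point of the minimizers thus vanishes outside
  $\Omega$ and minimizes $H_0$ among such points. It is therefore the
  MLE for $A_\Omega$.
\end{proof}

\subsection{The lower bound}

On a fiber with two points, the two estimators respond to the odds
ratio at different rates, so they cannot be close for every odds ratio.

\begin{theorem}\label{theo:lower}
  If $n\ge D\ge2$, then $\varepsilon_n(A)\ge D/(12n)$. Moreover, for
  every $r\ge1$ and $D\ge2$ there is a matrix $A$ with corank $r$ and
  largest circuit degree $D$ such that $\varepsilon_n(A)\ge rD/(12n)$
  for all $n\ge rD$.
\end{theorem}

\begin{proof}
  Take a circuit $z$ of degree $D$. By Lemma~\ref{lemm:restrict}, we
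  may assume that $z$ has full support, so that $\Ker A=\R z$.
  A circuit with only two nonzero entries has degree one. After
  changing the sign of $z$ if necessary, we may therefore assume
  $z_1,z_2>0$. Let $u$ be $z^+$ with $n-D$ added to the first
  coordinate, and let $b=Au$. Then
  \[
    \mathcal{P}_A(b)=\{u-tz:0\le t\le1\},\qquad
    \mathcal{F}_A(b)=\{u,u-z\}.
  \]
  Put $\psi=x^{-z}$, which can take any positive value. We have
  $\tilde\mu=u-pz$ and $\hat\mu=u-tz$, where
  \[
    \frac{p}{1-p}=\psi\,\frac{u!}{(u-z)!},\qquad
    \log\psi=g(t):=-\sum_jz_j\log(u_j-tz_j).
  \]
  Keeping only the negative coordinates of $z$ and the second
  coordinate gives
  \[
    g'(t)=\sum_j\frac{z_j^2}{u_j-tz_j}
    \ge\frac Dt+\frac{z_2}{1-t}\ge\frac2t+\frac1{1-t}.
  \]
  Hence, as $t$ goes from $1/4$ to $3/4$, the odds $p/(1-p)$ grow by a
  factor of at least $27$. If $|p-t|<1/12$ held at both ends, both
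  values of $p$ would lie in $(1/6,5/6)$, and the factor would be less
  than $25$. At one of the two ends, therefore,
  $\frac12\sum_j|\tilde\mu_j-\hat\mu_j|=|p-t|D\ge D/12$.

  For the second assertion, let $A$ be block diagonal with $r$ copies
  of $A_D$ from Example~\ref{exam:3}. It has the required invariants,
  and both estimators are computed block by block. Split $n$ into $r$
  parts, each at least $D$, and use the above construction in each
  block.
\end{proof}

\subsection{The upper bound}\label{subsect:upper}

Fix $b$ and $x$, and put $\Lambda=\Ker A\cap\Z^m$. We divide the fiber
into its congruence classes modulo $2\Lambda$. There are at most $2^r$
classes. In each class we choose a point maximizing $q$ and call it
the {\it mode} of the class. The midpoint of two points of one class
belongs to the fiber. This use of parity is familiar from the geometry
of numbers and from Doignon's theorem \cite{Doi73}.

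We first compare the modes with the MLE, by the argument of
\cite{CGST86,HS90}.

\begin{lemma}\label{lemm:mode}
  The mode $v$ of any class satisfies $\|v-\hat\mu\|_\C\le2r$.
\end{lemma}

\begin{proof}
  Decompose $v-\hat\mu$ as in \eqref{conf}. Suppose that some
  $\lambda_i\ge2$, and put $h=2z^i$. Each coordinate of $v-h$ lies
  between those of $v$ and $\hat\mu$, so $v-h$ belongs to the class.
  The support of $h$ is contained in that of $\hat\mu$, and
  \eqref{stat} gives
  \[
    \frac{q(v-h)}{q(v)}
    =\prod_{j:h_j>0}\prod_{l=1}^{h_j}\frac{v_j-h_j+l}{\hat\mu_j}
    \prod_{j:h_j<0}\prod_{l=1}^{|h_j|}\frac{\hat\mu_j}{v_j+l}.
  \]
  The first product is nonempty with all factors greater than one, and
  the factors of the second are at least one. This contradicts the
  choice of $v$. Hence every $\lambda_i<2$.
\end{proof}

The variance of $U_j$ can be much larger than its mean, as on a fiber
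consisting of two distant points. The next lemma shows that within
classes the fluctuations are, on average, at most of Poisson size.
We read $0/0$ as $0$.

\begin{lemma}\label{lemm:fluct}
  Let $U$ have the law \eqref{cond}, and let $V$ be the mode of its
  class. Then
  \[
    \E\,S(U,V)\le8r\log2,\qquad
    S(u,v):=\sum_{j\in[m]}\frac{(u_j-v_j)^2}{\max\{u_j,v_j\}}.
  \]
\end{lemma}

\begin{proof}
  Let $u$ lie in a class with mode $v$. Put
  $y=(u+v)/2\in\mathcal{F}_A(b)$ and $t_j=|u_j-v_j|/2\in\N$. Then
  \[
    \frac{u_j!\,v_j!}{(y_j!)^2}
    =\prod_{l=1}^{t_j}\Big(1-\frac{t_j}{y_j+l}\Big)^{-1}
    \ge\exp\Big(\frac{t_j^2}{\max\{u_j,v_j\}}\Big).
  \]
  Multiplying over $j$ gives $q(y)^2\ge q(u)q(v)e^{S(u,v)/4}$. Since
  $q(v)\ge q(u)$, we obtain $q(u)e^{S(u,v)/8}\le q(y)$. The map
  $u\mapsto y$ is injective on the class, so the sum of
  $q(u)e^{S(u,v)/8}$ over the class is at most one. Therefore
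  $\E e^{S(U,V)/8}\le2^r$, and Jensen's inequality finishes the proof.
\end{proof}

Lemma~\ref{lemm:fluct} alone would allow the mean to be at distance
of order $\sqrt n$ from the mode. The following lemma shows that the
fluctuations cancel.

\begin{lemma}\label{lemm:mean}
  Let $G$ be a class with mode $v$, and let $\E_G$ denote expectation
  conditional on $U\in G$. Then
  \[
    \|\E_GU-v\|_\C\le4r+3\,\E_GS(U,v).
  \]
\end{lemma}

\begin{proof}
  Put
  \[
    w=\E_GU-v,\qquad Y_j=\frac{U_j-v_j}{\max\{U_j,v_j\}},\qquad
    B_j=\E_G\frac{(U_j-v_j)^2}{\max\{U_j,v_j\}}.
  \]
  The difference $(U_j-v_j)-v_jY_j$ is zero if $U_j\le v_j$, and is
  $(U_j-v_j)^2/U_j$ otherwise. This and $v_j\le\max\{U_j,v_j\}$ give
  \begin{equation}\label{moments}
    |v_j\E_GY_j-w_j|\le B_j,\qquad v_j\E_GY_j^2\le B_j.
  \end{equation}
  Decompose $w$ as in \eqref{conf}, fix $i$, and put $h=2z^i$. Until
  the last paragraph of the proof, $j$ ranges over the support of $h$.
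  There $w_j$ is nonzero and has the sign of $h_j$. We claim that
  \begin{equation}\label{claim}
    \frac32\kappa+2\gamma\ge1,\quad\text{where}\quad
    \kappa:=\sum_j\frac{|h_j|B_j}{|w_j|},\quad
    \gamma:=\max_j\frac{|h_j|}{|w_j|}.
  \end{equation}

  Suppose that \eqref{claim} fails. Since $|h_j|\ge2$, we have
  $B_j\le\kappa|w_j|/2<|w_j|$. This forces $v_j>0$, because $v_j=0$
  would give $B_j=w_j$. If $h_j<0$, then $|h_j|\le|w_j|\le v_j$. Hence
  $v+h\in G$ and $q(v+h)\le q(v)$. Set $q=0$ outside the fiber. A shift
  by $h$ preserves congruence modulo $2\Lambda$, so
  $\sum_{u\in G}q(u-h)\le\sum_{u\in G}q(u)$. It follows that
  \begin{equation}\label{shift}
    \E_GR\le1,\qquad R:=\frac{q(U-h)\,q(v+h)}{q(U)\,q(v)}.
  \end{equation}
  The weights cancel in $R$, leaving
  \[
    R=\prod_{j:h_j>0}\prod_{l=1}^{h_j}\frac{(U_j-h_j+l)^+}{v_j+l}
    \prod_{j:h_j<0}\prod_{l=1}^{|h_j|}\frac{v_j-|h_j|+l}{U_j+l}.
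  \]

  Each of the $|h_j|$ factors belonging to $j$ is nonnegative and is
  at least $1+\xi_j$, where
  \[
    \xi_j:=\sgn(h_j)Y_j-2|h_j|/v_j.
  \]
  To check this, drop the index $j$ and write $c=|h_j|$, so that
  $1\le l\le c$.
  \begin{itemize}
  \item If $h_j>0$, the factor is at least $(U+l)/(v+l)-c/v$. The
    fraction $(U+l)/(v+l)$ is at least $1+Y$ when $U\le v$ or
    $U\ge v+l$. In the remaining case it is at least $1\ge1+Y-c/v$.
  \item If $h_j<0$, the factor equals $1+(v-U-c)/(U+l)$. This is at
    least $1-Y-c/v$ when $U\ge v$ or $U\le v-c$. In the remaining case
    the factor is at least $(v-c+l)/(v+l)\ge1-c/v\ge1-Y-2c/v$.
  \end{itemize}
  Let $P=\sum_j|h_j|\xi_j^+$ and $N=\sum_j|h_j|(-\xi_j)^+$. The factors
  with $\xi_j\ge0$ have product at least $1+P$, and the others have
  product at least $(1-N)^+$. Since $PN\le(P+N)^2/4$,
  \begin{equation}\label{prod}
    R\ge(1+P)(1-N)\ge1+\sum_j|h_j|\xi_j
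    -\frac14\Big(\sum_j|h_j||\xi_j|\Big)^2.
  \end{equation}

  Put $\Phi=\sum_j|h_j||w_j|/v_j>0$ and $T=\sum_j|h_j||Y_j|$. From
  \eqref{moments}, the bound $B_j\le\kappa|w_j|/2$, and the definition
  of $\gamma$, we get
  \begin{equation}\label{first}
    \E_G\sum_jh_jY_j\ge(1-\kappa/2)\Phi,\qquad
    \sum_j2h_j^2/v_j\le2\gamma\Phi.
  \end{equation}
  The Cauchy--Schwarz inequality and \eqref{moments} give
  \[
    \E_GT^2\le\Phi\sum_j\frac{|h_j|}{|w_j|}v_j\E_GY_j^2\le\kappa\Phi.
  \]
  As \eqref{claim} fails, we also have
  $2\gamma\Phi\le(1-\kappa/2)\Phi\le\E_GT\le\sqrt{\kappa\Phi}$. Thus
  $\sum_j|h_j||\xi_j|\le T+2\gamma\Phi$ has second moment at most
  $4\kappa\Phi$. Taking expectations in \eqref{prod} and using
  \eqref{first},
  \[
    \E_GR\ge1+(1-\kappa/2-2\gamma)\Phi-\kappa\Phi>1.
  \]
  This contradicts \eqref{shift} and proves \eqref{claim}.

  By \eqref{conf} we have $\gamma\le2/\lambda_i$. Multiplying
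  \eqref{claim} by $\lambda_i$ gives
  \[
    \lambda_i\le4+3\sum_{j:w_j\ne0}\frac{\lambda_i|z_j^i|}{|w_j|}B_j.
  \]
  Summing over $i$ and using \eqref{conf} once more yields
  $\sum_i\lambda_i\le4r+3\sum_{j\in[m]}B_j$.
\end{proof}

\begin{theorem}\label{theo:upper}
  For every configuration matrix $A$, every $b\in\N A$ and every
  $x\in\R^m_{>0}$,
  \[
    \|\tilde\mu(b;x)-\hat\mu(b;x)\|_\C\le23r.
  \]
  In particular, $\varepsilon_n(A)\le23rD/n$ for all $n\ge1$.
\end{theorem}

\begin{proof}
  Write $v^G$ for the mode of the class $G$. Then
  \[
    \tilde\mu-\hat\mu=\sum_G\mathbf{P}(U\in G)
    \big\{(\E_GU-v^G)+(v^G-\hat\mu)\big\}.
  \]
  By Lemmas~\ref{lemm:mode}--\ref{lemm:mean}, the norm of this vector
  is at most $4r+24r\log2+2r<23r$. The last assertion holds because
  $\sum_j|z_j|\le2D$ for every circuit $z$.
\end{proof}

\section{Contingency tables}\label{sect:tables}

\subsection{Two-way contingency tables}

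Consider $I\times J$ tables with fixed row and column sums and
arbitrary odds ratios, where $2\le I\le J$. The circuits are the
alternating $\pm1$ vectors on cycles of the complete bipartite graph.
Thus $r=(I-1)(J-1)$ and $D=I$. By Theorem~\ref{theo:upper}, the two
estimators differ by at most $23(I-1)(J-1)$ in each cell, whatever the
margins and the odds ratios are.

Here $\mathcal{P}_A(b)$ has integer vertices, so there is no gap
between linear and integer programming. Nevertheless, the difference
of the estimators in a single cell can grow with the size of the table.

\begin{example}\label{exam:2way}
  Let $h=\lfloor I/2\rfloor$. Using Lemma~\ref{lemm:restrict}, retain
  the path of $2h-1$ cells $(1,1),(2,1),(2,2),\ldots,(h,h)$, each with
  an integer weight $R>h$. For $h<l\le2h$, also retain the cells
  $(1,l)$, $(l,h)$ and $(l,l)$, with weights $1$, $1$ and $2$. Choose
  the margins so that $\mathcal{P}_A(b)$ consists of the tables
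  \[
    y_{1l}=y_{lh}=t_l,\quad y_{ll}=1-t_l,\quad
    y_{ii}=R-T\ (i\le h),\quad y_{i+1,i}=R+T\ (i<h),
  \]
  where $t_l\in[0,1]$ and $T=\sum_lt_l$. Let $R\to\infty$. Since
  $R^{R\pm T}/(R\pm T)!\sim R^R/R!$, under \eqref{cond} the $t_l$
  become independent Bernoulli variables with mean $1/3$. On the other
  hand, $H$ converges uniformly to
  \[
    \sum_l\Big\{2t_l\log t_l+(1-t_l)\log\frac{1-t_l}2-t_l\Big\},
  \]
  whose unique minimizer has every $t_l=1/2$. Hence the absolute
  difference of the estimators tends to $h/6$ in every cell of the
  path, and $\limsup_nn\,\varepsilon_n(A)\ge h(h+1)/6$.
\end{example}

\subsection{No-three-way interaction model}

Now let $A$ record all line sums of a three-way table. For the format
$2\times J\times K$, which includes the experiment in \cite{Man25}, the
kernel consists of the pairs $(w,-w)$ with $w$ in the kernel for
$J\times K$ tables. Theorem~\ref{theo:upper} then gives
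$\varepsilon_n(A)\le46JK\min\{J,K\}/n$, so a polynomial total count
makes a step accurate. For the format $k\times k\times k$ the situation
is different. We use the following lemma, proved in the Appendix.

\begin{lemma}\label{lemm:face}
  Let $k\ge64$, $L=\lfloor k/32\rfloor$ and $M=2^{L^2-2}$. There is a
  circuit $z$ for $k\times k\times k$ tables, with support
  $\Omega\subset[k-1]^3$, having the following properties.
  \begin{itemize}
  \item[(i)] $\max_j|z_j|=M$ and $\deg z=16M-12$.
  \item[(ii)] $\Omega$ is partitioned into at most $k^2$ pairs $(j,j')$
    with $z_j=-z_{j'}>0$.
  \item[(iii)] If $v\ge0$ is supported in $\Omega$, then every point of
    $\mathcal{P}_A(Av)$ has the form $v-tz$ with $t\in\R$.
  \end{itemize}
\end{lemma}

\begin{theorem}\label{theo:3way}
  Consider the no-three-way interaction model of $k\times k\times k$
  tables, and put $n_k=2^{\lfloor k/32\rfloor^2}$. The following hold
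  for all sufficiently large $k$.
  \begin{itemize}
  \item[(1)] $\varepsilon_n(A)\le6^{k^2}/n$ for all $n\ge1$.
  \item[(2)] Let $x=1$ and $3k^2\le n\le n_k$. There is $b\in\N A$ of
    total count $n$ at which the two transition distributions are at
    total variation distance at least $1/3$. Started from $b$, the
    approximate algorithm stays in $\N A$ for $s$ steps with
    probability at most $(2/3)^s$, for each integer $s\le n/(3k^2)$.
  \item[(3)] Let $x=1$. There is $b\in\N A$ of total count between
    $n_k$ and $5n_k$ from which the approximate algorithm cannot leave
    $\N A$ in its first $k$ steps, and which has the following property.
    If the first $s\le k$ picks are made by the approximate algorithm
    and the table is then completed by any rule, the output is at total
    variation distance at least $1-(2/3)^s-2^{-k}$ from \eqref{cond}.
  \end{itemize}
\end{theorem}

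\begin{proof}
  (1) The rank of $A$ is at most $3k^2$, and each column has Euclidean
  norm $\sqrt3$. By Cramer's rule and Hadamard's inequality, the entries
  of a circuit are at most $3^{3k^2/2}$ in absolute value. Hence
  $rD\le k^63^{3k^2/2}$. Since $3^{3/2}<6$, the assertion follows from
  Theorem~\ref{theo:upper}.

  For the other parts take $z$ from Lemma~\ref{lemm:face}, and call a
  cell of $\Omega$ positive or negative according to the sign of $z$.
  Let $v$ be a table supported in $\Omega$, and let $\theta>0$. Then
  \begin{equation}\label{equalize}
    v_j-v_{j'}\ge\theta z_j\ \text{for all pairs}
    \quad\Longrightarrow\quad
    \hat\mu(Av;1)=v-tz\ \text{with}\ t\ge\theta/2.
  \end{equation}
  Indeed, the convex function $t\mapsto H(v-tz)$ has derivative
  \[
    -\sum_{(j,j')}z_j\log\frac{v_j-tz_j}{v_{j'}+tz_j},
  \]
  which is negative for $0<t<\theta/2$.

  (2) Put $s_0=\lfloor n/(3k^2)\rfloor$ and $\theta=2n/(3\deg z)$. Place
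  $\lceil\theta z_j\rceil+s_0-1$ counts in each positive cell $j$. This
  uses at most $2n/3+k^2s_0\le n$ counts. Put the rest in any positive
  cell, call the table $u$, and let $b=Au$. A point $u-tz$ of the fiber
  has $t\in\N$, and $t\ge1$ is impossible since $n<\deg z$. Thus
  $\mathcal{F}_A(b)=\{u\}$. In particular $\tilde\mu=u$, and any pick of
  a negative cell leads outside $\N A$.

  After fewer than $s_0$ picks, all of positive cells, the state is $Av$,
  where $v\ge\theta z^+$ is supported on the positive cells. By
  \eqref{equalize}, the MLE is supported in $\Omega$ and gives the
  negative cells total mass at least $(\theta/2)\deg z=n/3$. The next
  pick is therefore negative with probability at least $1/3$. Both
  assertions follow.

  (3) Choose a negative cell $j_*$ with $z_{j_*}=-M$. Let $W$ be the set
  of all other cells with $z_j\le-k$. Then
  $\sum_{j\in W}|z_j|\ge15M-12-k^3>0$. Define
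  \[
    u_j=\begin{cases}
      z_j+2k,& z_j>0,\\
      k,& -k<z_j<0,\\
      M/8,& j=j_*,\\
      0,& \text{otherwise},
    \end{cases}
  \]
  and let $b=Au$. The total count lies between $16M-12$ and
  $16M+M/8+3k^3$, hence between $n_k=4M$ and $5n_k$. If $u-tz\ge0$, then
  $0\le t\le1+2k/M$. Thus $\mathcal{F}_A(b)=\{u,u-z\}$. Moreover,
  \[
    \frac{q(u-z)}{q(u)}
    =\prod_{(j,j')}\binom{z_j+2k}{2k}\binom{z_j+u_{j'}}{u_{j'}}^{-1}
    \le(M+1)^{2k^3}2^{-M/8}\le2^{-k},
  \]
  because $M=2^{\Theta(k^2)}$. Hence $q(u)\ge1-2^{-k}$.

  The table $u-z$ has at least $k$ counts in every cell of $\Omega$. By
  Lemma~\ref{lemm:face}(iii) and induction, the first $k$ picks lie in
  $\Omega$ and keep the state in $\N A$.

  Suppose that fewer than $k$ picks have been made, none of them in $W$.
  Subtracting them from $u$ leaves a table $v\ge0$ with
  $v_j-v_{j'}\ge\frac78z_j$ for all pairs. By \eqref{equalize}, the next
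  pick lies in $W$ with probability at least
  \[
    \frac7{16}\cdot\frac{15M-12-k^3}{16M+M/8+3k^3}.
  \]
  This tends to $35/86$ as $k\to\infty$, so it exceeds $1/3$ for large
  $k$. Since $u$ vanishes on $W$, the output equals $u$ with probability
  at most $(2/3)^s$.
\end{proof}

\begin{remark}\label{rema:large}
  The failure in (2) persists at every larger total count. For $n>n_k$,
  take the table constructed for $n_k$ and add $n-n_k$ counts to the cell
  $(k,k,k)$. Any other cell with a coordinate equal to $k$ lies on a line
  with sum zero. The MLE on $\Omega$ is therefore unchanged, and so is the
  law of the sequence of picks in $\Omega$. The approximate algorithm
  completes a table with probability at most
  $(2/3)^{\lfloor n_k/(3k^2)\rfloor}$.
\end{remark}

\section{Discussion}\label{sect:disc}

Theorems~\ref{theo:lower} and \ref{theo:upper} show that the largest
error of one step, over all models with given $r$ and $D\ge2$, has order
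exactly $rD/n$ for $n\ge rD$. The asymptotic agreement of the UMVUE and
the MLE can thus be strengthened to a bound free of the weights and the
margins. In terms of $r$ and $D$, only the constant in this bound can be
improved. For an individual matrix a factor of order $r$ remains between
the two sides of \eqref{main}. For $I\times I$ tables, for instance, we
have located $\sup_nn\,\varepsilon_n(A)$ only between the orders $I^2$
and $I^3$.

Theorem~\ref{theo:3way}(3) limits the remedy of using the UMVUE in the
later steps. The output can be wrong with probability close to one even
if all but the first $k$ of the $2^{\Theta(k^2)}$ steps are exact. Every
such run ends in a valid table, so discarding failed runs does not help.

Our upper bound concerns one step, and Remark~\ref{rema:large} shows that
it does not imply a uniform guarantee for a whole run. Our lower bounds
concern the worst case. They use extreme weights or vanishing margins,
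and they are compatible with the good performance reported in
\cite{Man25} for small tables with balanced margins.

\section*{Appendix}

We prove Lemma~\ref{lemm:face}. De Loera and Onn \cite{DO06} showed that
three-way tables have arbitrarily complicated moves. We use a telescope of
degree-two maps of a circle and then identify vertices. This follows the
construction of complexes with large torsion by Newman \cite{New19}, who
credits the telescope to Speyer. For the sampler we also need property
(iii), and we choose the identification to ensure it.

\medskip\noindent{\it The telescope.}
Put $N=L^2-2$. Take nodes $o_p,o_p'$ and arcs $e_p:o_p\to o'_p$ and
$f_p:o'_p\to o_p$ for $0\le p\le N$. For $1\le p\le N$, add the arcs
\[
  g_{p1}:o_{p-1}\to o_p,\quad g_{p2}:o_{p-1}\to o'_p,\quad
  g_{p3}:o'_{p-1}\to o_p,\quad g_{p4}:o'_{p-1}\to o'_p.
\]
Consider the oriented simple cycles $c_0=e_0+f_0$, $c_{N+1}=-e_N-f_N$ and,
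for $1\le p\le N$,
\begin{align*}
  c_{p1}&=g_{p1}+e_p-g_{p2},& c_{p2}&=g_{p2}+f_p-g_{p3}-e_{p-1},\\
  c_{p3}&=g_{p3}+e_p-g_{p4},& c_{p4}&=g_{p4}+f_p-g_{p1}-f_{p-1}.
\end{align*}
In a linear relation $\sum_cy_cc=0$, the arcs $g_{pi}$ force the four
cycles $c_{pi}$ to have a common coefficient $y_p$. The other arcs give
$y_1=y_0$ and $y_{p+1}=2y_p$ for $1\le p\le N$. Up to scale there is thus
exactly one relation, with $y_0=1$ and $y_p=2^{p-1}$ for $1\le p\le N+1$.

Let $\Gamma$ be the tripartite incidence graph whose classes $1,2,3$ are
the nodes, the arcs and these cycles. Its triangles are the triples
$(o,e,c)$ in which $o$ is an end of $e$ and $e$ lies on $c$. Consider a
function $z$ on triangles whose sum over the triangles containing any given
edge of $\Gamma$ is zero. Each edge $\{e,c\}$ or $\{o,c\}$ lies in exactly
two triangles, so the values of $z$ alternate around $c$. That is,
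\[
  z(o,e,c)=y_c\,[c:e]\,[e:o]
\]
for some numbers $y_c$. Here $[c:e]$ is the coefficient of $e$ in $c$, and
$[e:o]$ is $1$ at the head and $-1$ at the tail of $e$. The conditions at
the edges $\{o,e\}$ then say that $\sum_cy_cc=0$. So these functions form
a one-dimensional space. With $y_0=1$, the function $z$ is integral and
nowhere zero, has an entry $1$, and has largest absolute value $2^N=M$. Its
positive entries sum to
\[
  2+14(2^N-1)+2\cdot2^N=16M-12.
\]
The edges $\{e,c\}$ divide the triangles into $14N+4\le k^2$ pairs with
opposite values.

\medskip\noindent{\it Placing the telescope in a table.}
Call the first subscript of a vertex of $\Gamma$ its {\it stage}. The stages
of adjacent vertices differ by at most one. Each stage has at most two nodes,
six arcs and four cycles, and we number the vertices of each class within
each stage. Let $(X_p,Y_p)$, $0\le p\le N+1$, be a path with unit steps that
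visits every point of the grid $[L]^2$ once. Give each vertex of stage $p$
the position $\pi=(X_p,Y_p,-X_p-Y_p)$. The positions of adjacent vertices
differ by at most one in each coordinate.

The {\it label} of a vertex of class $i$ consists of its {\it height}
$\pi_i$, the residue of $\pi$ modulo $4$, and its number within its stage.
Two coordinates determine a position, and the position determines the stage.
Hence:
\begin{itemize}
\item[($*$)] Two vertices of class $i$ with the same label are equal if their
  coordinates $\pi_{i'}$ differ by at most $3$ for some $i'\ne i$.
\end{itemize}
The three classes use at most $8L$, $24L$ and $16(2L-1)$ labels, each fewer
than $k$. Identify the labels of class $i$ with distinct levels in $[k-1]$ of
the $i$-th factor of the table, and give the remaining levels height zero.
Edges of $\Gamma$ are then mapped to lines of the table, and triangles to
cells.

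Suppose that two edges between classes $i$ and $i'$ are mapped to the same
line. Their ends of class $i$ have coordinates $\pi_{i'}$ within one of the
same height, so they are equal by ($*$). The same holds for their other ends.
The map is therefore injective on edges, and hence on triangles. Let $\Omega$
be the image of the triangles. The vectors of $\Ker A$ supported in $\Omega$
are then exactly the multiples of $z$. Thus $z$ is a circuit satisfying (i)
and (ii).

\medskip\noindent{\it Proof of (iii).}
Call a line {\it used} if it is the image of an edge. For a cell whose levels
have heights $\eta_1,\eta_2,\eta_3$, put $\sigma=\eta_1+\eta_2+\eta_3$, and
let $\nu$ be the number of unused lines through it.

A cell with $\nu=0$ and $|\sigma|\le1$ belongs to $\Omega$. To see this, take
the three edges mapped to its lines, and let $\{i,i',i''\}=\{1,2,3\}$. On the
edge between classes $i$ and $i'$, the end of class $i$ has $\pi_{i'}$ within
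one of $\eta_{i'}$. On the edge between classes $i$ and $i''$, the end of class
$i$ has $\pi_{i'}=-\eta_i-\pi_{i''}$ within one of
$-\eta_i-\eta_{i''}=\eta_{i'}-\sigma$. These two ends are equal by ($*$). As
this holds for each $i$, the three edges form a triangle.

On the image of an edge $\{o,c\}$ put $\alpha=\pi_1(o)-\pi_1(c)$, and on the
image of an edge $\{e,c\}$ put $\beta=\pi_2(e)-\pi_2(c)$. Set $\alpha$ and
$\beta$ to zero on the unused lines of their respective directions. Then
$|\alpha|,|\beta|\le1$. The function
\[
  F=\sigma^2-\alpha^2-\beta^2+3\nu
\]
on cells is a sum of terms depending on at most two factors each, so it lies
in the row span of $A$. Outside $\Omega$ we have $\nu\ge1$ or $|\sigma|\ge2$,
and hence $F>0$. On $\Omega$ we have $\sigma=\alpha+\beta$. The vertices of a
triangle lie in at most two consecutive stages, between which only one of $X$
and $Y$ changes. Thus $\alpha\beta=0$ and $F=0$ on $\Omega$.

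Finally, let $v\ge0$ be supported in $\Omega$ and let $y\in\mathcal{P}_A(Av)$.
Then $F\cdot y=F\cdot v=0$, so $y$ is supported in $\Omega$. Therefore $y-v$ is
a multiple of $z$. \qed

\end{document}
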